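# Sharp error estimates and boundary layers for logarithmic penalty solutions of state constrained control problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the logarithmic penalty method for the optimal control of a nonlinear differential equation under pure state constraints of arbitrary order. We work near an extremal with a Lipschitz control and an $L^2$-coercive Hessian of the Lagrangian. The constraints are inactive at the initial time, those active at the same time are independent and of the same order, and the multipliers of first order constraints have bounded densities. Strict complementarity is not assumed, and the contact sets may have infinitely many components.

We prove that the control error is $O(\sqrt\varepsilon)$ in $L^s$ for every finite $s$, and $O(\sqrt{\varepsilon|\log\varepsilon|})$ in $L^\infty$. Both rates are attained for every order of the constraint.

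The logarithm comes from a boundary layer, whose principal term we compute at two kinds of junction points. In particular, consider a single second order constraint with finitely many junctions, all nondegenerate, and at least one boundary arc. If the multiplier has a density between two positive constants on the boundary arcs, then the maximal error, in the metric given by the control Hessian of the Hamiltonian, is equivalent to $\sqrt{\varepsilon|\log\varepsilon|}$, with constant one.

**Key-words:** Optimal control, state constraints, interior-point methods, uniform error estimates, junction points, boundary layers.

## 1 Introduction

Interior penalties replace the inequality constraints of an optimal control problem by a smooth term in the cost, weighted by a small parameter $\varepsilon$. They have been used for this purpose since [10]. One of their attractions is that the times at which the constraints are active need not be known in advance. One would therefore like error estimates that do not depend on the structure of these times either.

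For control constraints, convergence of the penalized solutions is studied in [3, 19]. Álvarez, Bolte, Bonnans and Silva [1] obtain estimates in all $L^s$ norms for linear-quadratic problems, together with the principal term of the state and adjoint errors. They assume strict complementarity outside a finite set of times. For the logarithmic penalty their uniform bound is $O(\sqrt\varepsilon)$. Their method is a reduction to a finite dimensional problem at each time.

No such reduction is available for state constraints. The multipliers are measures, and for constraints of order three the contact points can accumulate even in very simple problems [15]. Convergence theorems are given by Malisani [12, 13]. For strongly convex problems the duality gap gives the rate $O(\sqrt\varepsilon)$ in $L^2$; see Schiela [16] for the PDE setting. The usual passage from $L^2$ to $L^\infty$, used in the stability theory of Dontchev and Hager [7] and Hermant [9], is to interpolate with a Lipschitz bound. Here it would give $O(\varepsilon^{1/3})$. To our knowledge, the true uniform rate has not been determined, even for the double integrator.

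We determine this rate for nonlinear problems with several state constraints of any order. Under the regularity, independence and coercivity assumptions (A1)–(A3) of Section 2, Theorem 6 gives
$$\|u_\varepsilon-u_0\|_s=O(\sqrt\varepsilon)\quad(s<\infty),\qquad \|u_\varepsilon-u_0\|_\infty=O\big(\sqrt{\varepsilon|\log\varepsilon|}\big).$$
Chattering and vanishing multipliers are allowed. We do not treat control or terminal constraints, nor constraints of different orders that are active at the same time.

The factor $|\log\varepsilon|^{1/2}$ is absent for control constraints, but it occurs at the most classical of junctions. Let $\tau$ be a nondegenerate entry point of a second order constraint, followed by an arc on which the multiplier has a positive density. For $1/4<\alpha<1/2$, the error at time $\tau+\varepsilon^\alpha$ has size $\sqrt{(4\alpha-1)\varepsilon|\log\varepsilon|}$ in the natural metric (Theorem 7). If there are finitely many junctions, all nondegenerate, we obtain an exact equivalent of the uniform error (Theorem 8).

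The proof of Theorem 6 starts from a pointwise form of the duality gap: the product of the constraint error and the multiplier error is at most $\varepsilon$. We show that this inequality limits the growth of the local quadratic means of the control error (Proposition 5).

Several ideas come from elsewhere. We test against the weight $1/|t|$, in the spirit of the weighted identities of Mayboroda and Maz'ya [14] for polyharmonic equations. The scalar case $\varepsilon=0$ of our estimate is related to Shadrin's theorem on spline projectors [17], which Lebair and Shen [11] applied to constrained projections. None of these results is used below. The integrated multipliers are those of the alternative optimality system [4, 8]. The fixed point argument in two norms follows [7], and the $L^s$ bounds use the real-variable method of [6, 18].

Section 2 states the problem and proves $L^2$ estimates. Section 3 is devoted to the local estimate, Section 4 to the main results, and Section 5 to examples. Two auxiliary facts are placed in the Appendix.

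## 2 Problem statement and preliminary results

We write $\|\cdot\|_s$ and $\|\cdot\|_{1,s}$ for the norms of $L^s$ and $W^{1,s}$, and $\langle\cdot,\cdot\rangle$ for the product of $L^2$. The operator $\mathcal I^q$ is $q$-fold integration from $0$. The quadratic mean of $w$ on an interval $V$ is $[w]_V:=(|V|^{-1}\int_V|w|^2)^{1/2}$. The letters $C,c$ denote positive constants independent of $\varepsilon$, and
$$\Lambda:=\sqrt{\varepsilon|\log\varepsilon|}.$$

For $u\in L^\infty([0,T];\mathbb R^m)$, let $x[u]$ be the solution of $\dot x=f(t,u,x)$, $x(0)=x^0\in\mathbb R^n$. Set
$$J_0(u):=\int_0^T\ell(t,u,x[u])\,dt+\Phi(x[u](T)),\qquad y^i[u](t):=S_i(t,x[u](t)).$$
We consider the problem
$$\text{Min } J_0(u)\quad\text{s.t.}\quad y^i[u]\ge0\ \text{ on }[0,T],\quad i=1,\dots,n_c,\tag{$\mathcal{CP}_0$}$$
and its penalized version
$$\text{Min } J_\varepsilon(u):=J_0(u)-\varepsilon\sum_i\int_0^T\log y^i[u]\,dt,\tag{$\mathcal{CP}_\varepsilon$}$$
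where $J_\varepsilon=+\infty$ at infeasible controls.

The constraint $S_i$ has *order* $q_i\ge1$: its total time derivatives of order less than $q_i$ do not depend on $u$. We denote the one of order $q_i$ by $\gamma_i(t,u,x)$. All data are of class $C^{\bar q+3}$, where $\bar q:=\max_i q_i$. Setting $\Gamma_i(u):=\gamma_i(\cdot,u,x[u])$, we see that $y^i[u]-\mathcal I^{q_i}\Gamma_i(u)$ is a polynomial independent of $u$.

For a vector $\mu$ of finite measures on $[0,T]$, define the *integrated multiplier*
$$\eta[\mu]^i(t):=\int_{(t,T]}\frac{(s-t)^{q_i-1}}{(q_i-1)!}\,d\mu^i(s),\qquad t\ge0 .$$
It vanishes for $t\ge T$, and
$$(-1)^{q_i}\big(\eta[\mu]^i\big)^{(q_i)}=\mu^i\ \text{ on }(0,\infty),\qquad \int\mathcal I^{q_i}w\,d\mu^i=\langle w,\eta[\mu]^i\rangle.\tag{1}$$
Thus the Lagrangian $L(u,\lambda):=J_0(u)-\sum_i\int y^i[u]\,d\lambda^i$ equals $J_0(u)-\langle\eta[\lambda],\Gamma(u)\rangle$, up to a term independent of $u$.

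Let $H:=\ell+p\cdot f-\eta\cdot\gamma$ be the Hamiltonian. For bounded $\eta$, the gradient of $J_0-\langle\eta,\Gamma\rangle$ is
$$\mathcal G(u,\eta):=\nabla_uH(\cdot,u,x[u],p,\eta),\quad\text{where}\quad-\dot p=\nabla_xH,\quad p(T)=\nabla\Phi(x[u](T)).\tag{2}$$

We fix an *extremal* $(u_0,\lambda_0)$. This means that $u_0$ is feasible, the measures $\lambda_0^i$ are nonnegative, and
$$y_0^i\lambda_0^i=0,\qquad \mathcal G(u_0,\eta_0)=0,\qquad\text{where } y_0:=y[u_0],\quad \eta_0:=\eta[\lambda_0].$$
Let $x_0,p_0$ be its state and adjoint state, and $Z_i:=\{y_0^i=0\}$ its contact sets. Let $d_i(t):=\nabla_u\gamma_i$ and $R(t):=\nabla^2_{uu}H$, both evaluated along the extremal.

**(A1) Regularity assumption:** *The control $u_0$ is Lipschitz, no constraint is active at $t=0$, and $\lambda_0^i$ has a bounded density whenever $q_i=1$.*

**(A2) Independence assumption:** *For every $t$, the constraints active at $t$ have the same order, and their vectors $d_i(t)$ are linearly independent.*

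**(A3) Coercivity assumption:** *For some $\kappa_0>0$ and all $v\in L^\infty$, we have $D^2_{uu}L(u_0,\lambda_0)(v,v)\ge\kappa_0\|v\|_2^2$.*

**Remark.** Sufficient conditions for the Lipschitz regularity in (A1) are given in [2, 8]. Assumption (A3) holds for strongly convex linear-quadratic problems with affine constraints.

By (A1), $\eta_0$ is Lipschitz on $[0,\infty)$, and $d_i,R$ are Lipschitz. Write
$$\mathcal G(u_0+v,\eta_0+g)=\mathcal Qv-\mathcal D^*g-\mathcal R_1(v,g),\qquad \Gamma(u_0+v)-\Gamma(u_0)=\mathcal Dv+\mathcal R_2(v),\tag{3}$$
where $\mathcal D:=\Gamma'(u_0)$ and $\mathcal Q$ is the operator of the form in (A3). Linearizing the state and adjoint equations gives the following facts.

- $(\mathcal Dv)_i$ is $d_i\cdot v$ plus a Volterra integral of $v$ with a bounded kernel.
- $\mathcal Qv$ is $Rv$ plus an integral of $v$ with a bounded kernel. Concentrating $v$ near a point in (A3) therefore gives $R(t)\succeq\kappa_0 I$.
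- The derivatives of $\mathcal G$ and $\Gamma$ at nearby points have the same structure, with coefficients and kernels that are Lipschitz functions of $(u,\eta)\in L^\infty$.

Consequently, on a ball of small radius $\beta$ in $L^\infty$,
$$\|\mathcal R_j\|_\infty\le C\beta^2,\qquad \mathcal R_j\text{ is }C\beta\text{-Lipschitz from }L^2\text{ to }L^2\qquad(j=1,2).\tag{4}$$

By compactness, we may fix $\sigma\in(0,1)$ with the following property. For every $t\in[0,T]$, the constraints with $\operatorname{dist}(t,Z_i)\le3\sigma$ have the same order, and their vectors $d_i(t)$ are independent, uniformly in $t$. For $t=0$ there is no such constraint. Set
$$T_i:=\{t\in[0,T]:\operatorname{dist}(t,Z_i)\le\sigma\},\qquad I(t):=\{i:\operatorname{dist}(t,Z_i)\le2\sigma\}.$$
Each $T_i$ is a finite union of closed intervals of positive length. If $i\notin I(t)$, then $T_i$ does not meet $[t-\sigma,t+\sigma]$.

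**Lemma 1 (Bound on multipliers).** *If each $\mu^i$ is a finite signed measure carried by $T_i$, and $g=\eta[\mu]$, then $\|g\|_2\le C\|\mathcal D^*g\|_2$.*

*Proof.* For $i\notin I(t)$, the function $g^i$ is a polynomial of degree less than $q_i$ on $[t,t+\sigma]$, so that $|g^i(t)|\le C\int_t^T|g|$. Also $\mathcal D^*g(t)=\sum_id_i(t)g^i(t)+O(\int_t^T|g|)$. The independence of the $d_i(t)$, $i\in I(t)$, gives
$$|g(t)|\le C|\mathcal D^*g(t)|+C\int_t^T|g|.$$
Gronwall's lemma concludes. □

Given $\varepsilon>0$ and $\varphi,\psi\in L^2$, put $e^i:=\mathcal I^{q_i}(\mathcal Dv+\psi)_i$ and $y:=y_0+e$. Consider the auxiliary problem
$$\operatorname*{Min}_{v\in L^2}\ \tfrac12\langle v,\mathcal Qv\rangle-\langle\varphi,v\rangle+\sum_i\Big(\int e^i\,d\lambda_0^i-\varepsilon\int_{T_i}\log y^i\,dt\Big)\quad\text{s.t. } y^i\ge0\text{ on }T_i.\tag{$\mathcal P_\varepsilon^{\varphi,\psi}$}$$

**Lemma 2 (Estimates in $L^2$).** *This problem has a unique solution $v$. There are unique finite nonnegative measures $\lambda^i$ on $T_i$ such that, with $\mu:=\lambda-\lambda_0$ and $g:=\eta[\mu]$,*
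$$\mathcal Qv=\mathcal D^*g+\varphi,\qquad y^i\lambda^i=\varepsilon\,dt\ \text{ on }T_i.\tag{5}$$
*Moreover,*
$$e^i\mu^i\le\varepsilon\,dt,\qquad \|v\|_2+\|g\|_2\le C(\sqrt\varepsilon+\|\varphi\|_2+\|\psi\|_2),\tag{6}$$
*and the mapping $(\varphi,\psi)\mapsto(v,g)$ is Lipschitz in $L^2$, uniformly in $\varepsilon$.*

*Proof.* There is $\hat v$ such that $\mathcal I^{q_i}(\mathcal D\hat v)_i>0$ on $T_i$ for all $i$. Otherwise separation would give a nonzero $\mu$ with $\mathcal D^*\eta[\mu]=0$, contrary to Lemma 1 and (1). A large multiple of $\hat v$ is strictly feasible. The cost is strongly convex, and lower semicontinuous by Fatou's lemma, so there is a unique solution.

The convex functional $y^i\mapsto-\varepsilon\int_{T_i}\log y^i$ on $C(T_i)$ is continuous at positive functions. The subdifferential chain rule provides subgradients $-\lambda^i$ satisfying the first equation in (5), and Lemma 1 shows that they are unique. The variations $y^i+\chi$ with $\chi\ge0$ give $\lambda^i\ge0$. The variations $(1+s\chi)y^i$ with $s\to0$ give the second equation in (5). Hence, on $T_i$,
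$$e^i\mu^i=\varepsilon\,dt-y_0^i\lambda^i-y^i\lambda_0^i\le\varepsilon\,dt .$$
By (1) and (5),
$$\kappa_0\|v\|_2^2\le\langle\varphi,v\rangle-\langle\psi,g\rangle+\sum_i\int e^i\,d\mu^i,$$
while Lemma 1 gives $\|g\|_2\le C(\|v\|_2+\|\varphi\|_2)$. This proves (6). The same computation applies to the difference of two solutions. The last sum is then nonpositive by monotonicity of the subdifferential, which gives the Lipschitz property. □

## 3 Interior penalty analysis for chains of integrators

This section is independent of the control problem. Fix integers $q,k\ge1$ and a number $\kappa\ge1$. Here constants depend only on $q,k,\kappa$.

Let $A(t)$, $t\in(-1,1)$, be symmetric $k\times k$ matrices with eigenvalues in $[1/\kappa,\kappa]$ and Lipschitz constant at most $\kappa$. Let $\varepsilon\ge0$. We consider $\mathbb R^k$-valued functions $e\in H^q$, $g,F\in L^2$ and $\tilde F\in BV$ on $(-1,1)$ such that
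$$Ae^{(q)}=g+F+\tilde F,\qquad \mu:=(-1)^qg^{(q)}\text{ is a measure},\qquad e^i\mu^i\le\varepsilon\,dt\quad(1\le i\le k).\tag{7}$$
The $BV$ norm is the supremum plus the total variation. For $r,\delta\in(0,1]$, set
$$M(r):=[e^{(q)}]_{(-r,r)},\qquad \Theta(r):=\max_{i,\ j<q}\ r^{j-q}\,|(e^i)^{(j)}(0)|,$$
$$N(\delta):=\|e^{(q)}\|_2+\|\tilde F\|_{BV}+\Big(\int_{-1}^1\frac{|F|^2+\varepsilon}{|t|+\delta}\,dt\Big)^{1/2}.$$

We aim to prove that $M(\delta)\le CN(\delta)$. Two reductions will be used.

First, for $\rho\le1$, system (7) is preserved, with the same $\varepsilon$, if $e$ is replaced by $\rho^{-q}e(\rho t)$ and the other functions are composed with $t\mapsto\rho t$. The integral in $N$ does not increase if $\delta$ is replaced by $\delta/\rho$ at the same time.

Second, we may replace $A$ by $A(0)$ and $F$ by $F+(A(0)-A)e^{(q)}$. This multiplies $N(\delta)$ by at most $1+\kappa$. In the proofs we therefore take $A$ constant.

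Throughout, $\zeta\in C_c^\infty(-1,1)$ satisfies $0\le\zeta\le1$ and $\zeta=1$ on $[-\frac12,\frac12]$.

**Lemma 3 (Small Taylor coefficients).** *Let $\delta\le\rho\le1$ and $N\ge N(\delta)$. If $\Theta(\rho)\le N$, then $M(\rho)\le CN$.*

*Proof.* Let $M_*:=\sup_{\rho\le r\le1}M(r)$, which is finite. Taylor's formula gives $\|e\|_{H^q}\le CN$ and
$$|e^{(j)}(t)|\le C(N+M_*)\max(|t|,\rho)^{q-j},\qquad j<q.\tag{8}$$

Let $K\ge2$ be a constant to be chosen. Until then, constants do not depend on $K$. Fix a smooth function $\theta$ with $\theta(t)=|t|$ for $|t|\ge1$, and $|t|\le\theta(t)\le1$ otherwise. For $r\in[\rho,1/K]$, put
$$\omega(t):=Kr+r\theta(t/r),\qquad z:=\zeta e/\omega,\qquad E:=\int\omega|z^{(q)}|^2,\qquad b:=N+\sqrt{E/K}.$$
We have $\omega\ge|t|+Kr\ge|t|+\delta$ and $|(1/\omega)^{(j)}|\le C\omega^{-1}\max(|t|,r)^{-j}$. By (8) and $\Theta(r)\le N$,
$$\|z^{(q-1)}\|_\infty\le C(N+M_*),\qquad |z^{(q-j)}(0)|\le CNr^{j-1}\quad(1\le j\le q).$$
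Since $\int_{-r}^r|z^{(q)}|\le\sqrt{2E/K}$, it follows that $|z^{(q-j)}|\le Cbr^{j-1}$ on $[-r,r]$ for $1\le j\le q$.

For $j\ge2$, the derivative $\omega^{(j)}$ is supported in $[-r,r]$ and bounded by $Cr^{1-j}$. Leibniz's rule applied to $\zeta e=\omega z$ gives
$$(\zeta e)^{(q)}=\omega z^{(q)}+q\,\omega'z^{(q-1)}+w,\qquad |w|\le Cb\,\mathbf 1_{[-r,r]}.\tag{9}$$
Multiply (9) by $Az^{(q)}$ and integrate. The middle term contributes $-\frac q2\int\omega''\,z^{(q-1)}\cdot Az^{(q-1)}=O(b^2)$, and the last term is also $O(b^2)$. Hence
$$\int z^{(q)}\cdot A(\zeta e)^{(q)}\ge E/\kappa-Cb^2.\tag{10}$$

On the other hand, $A(\zeta e)^{(q)}=g+F+\tilde F-A((1-\zeta)e)^{(q)}$. By (7),
$$\int z^{(q)}\cdot g=\sum_i\int\frac\zeta\omega\,e^i\,d\mu^i\le k\int\frac\varepsilon\omega\le CN^2 .$$
The Cauchy–Schwarz inequality and an integration by parts give, respectively,
$$\Big|\int z^{(q)}\cdot F\Big|\le CN\sqrt E,\qquad\Big|\int z^{(q)}\cdot\tilde F\Big|\le CN(N+M_*).$$
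The remaining term is supported in $|t|\ge\frac12$ and is at most $C\|e\|_{H^q}^2\le CN^2$. Comparing with (10), we get
$$E\le C\big(E/K+N\sqrt E+N(N+M_*)\big).$$

Now fix $K$ large enough to obtain $E\le CN(N+M_*)$. Using (9) on $[-r,r]$, we find
$$M(r)^2\le C(E+b^2)\le CN(N+M_*).$$
For $r\ge1/K$ the bound $M(r)\le CN$ is immediate. Thus $M_*^2\le CN(N+M_*)$, and so $M_*\le CN$. □

When a Taylor coefficient is large, the corresponding multiplier is more regular.

**Lemma 4 (A large Taylor coefficient).** *Suppose that $0<N(\delta)\le C_1\Theta(1)$, and let the maximum defining $\Theta(1)$ be attained at the component $i$. Then $\|g^i\|_{BV(-c,c)}\le CN(\delta)$, where $c,C$ depend also on $C_1$.*

*Proof.* Write $e,g,\mu$ for the $i$-th components, $N:=N(\delta)$, and $\Theta:=\Theta(1)=|e^{(j)}(0)|$ with $j<q$. We have $\|e\|_{H^q}\le C\Theta$, $\|g\|_2\le CN$ and $\varepsilon\le N^2$. In particular $|e^{(j)}|\ge\Theta/2$ on $V:=[-2c,2c]$, for some $c\le1/4$.

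The measure $\varepsilon\,dt-e\mu$ is nonnegative, and
$$\int\zeta\,(\varepsilon\,dt-e\,d\mu)\le2\varepsilon+\|(\zeta e)^{(q)}\|_2\|g\|_2\le C\Theta N .$$
Therefore $\int_V|e|\,d|\mu|\le C\Theta N$.

Let $\vartheta\in C_c^\infty(-c,c)$ satisfy $|\vartheta|\le1$, and put $W:=\mathcal I^{q-1}\vartheta$. Then $|W^{(l)}|\le1$ for all $l<q$. By Lemma 9 there is a polynomial $P$ of degree less than $j$ such that $|W-P|\le2|e|/\Theta$ on $V$. This polynomial, and hence each of its derivatives, is bounded by $C$ on $V$.

Let $\chi$ be a cutoff function supported in $V$ and equal to $1$ on $[-c,c]$. Then
$$\Big|\int g\,\big(\chi(W-P)\big)^{(q)}\Big|=\Big|\int\chi(W-P)\,d\mu\Big|\le CN .$$
Since $(\chi(W-P))^{(q)}-\vartheta'$ is bounded by $C$, we obtain $|\int g\vartheta'|\le CN$. This bounds the total variation of $g$ on $(-c,c)$. Its supremum is then controlled by $\|g\|_2\le CN$. □

**Proposition 5 (Growth of local means).** *Every solution of (7) satisfies $M(\delta)\le CN(\delta)$ for all $\delta\in(0,1]$.*

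*Proof.* We use induction on $k$, the case of no component being empty. We may assume that $N:=N(\delta)>0$. Let $\rho$ be the least $r\in[\delta,1]$ with $\Theta(r)\le N$, and put $\rho:=1$ if there is none. Then $M(\rho)\le CN$, by Lemma 3 in the first case and trivially in the second. If $\rho=\delta$, we are done.

Otherwise $\Theta(\rho)\ge N$. After rescaling by $\rho$, the hypothesis of Lemma 4 holds, with $C_1$ depending only on $q,k,\kappa$ (if the rescaled $N$ vanishes, there is nothing to prove). Hence one component, say the last, satisfies
$$\|g^k\|_{BV(-c\rho,c\rho)}\le CN .$$
If $\delta\ge c\rho$, then $M(\delta)\le CM(\rho)$ and we are done. Suppose that $\delta<c\rho$.

Multiply the first equation of (7) by $A^{-1}$ and keep its first $k-1$ rows. Then multiply by the inverse of the leading $(k-1)\times(k-1)$ block of $A^{-1}$. We obtain a system of the form (7) for $(e^1,\dots,e^{k-1})$ on $(-c\rho,c\rho)$, in which the term containing $g^k$ is included in $\tilde F$. After rescaling, the induction hypothesis gives
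$$[(e^i)^{(q)}]_{(-\delta,\delta)}\le CN,\qquad i<k.$$
Finally, the last row of (7) expresses $(e^k)^{(q)}$ in terms of these derivatives and of $g^k,F^k,\tilde F^k$. All of them have quadratic mean at most $CN$ on $(-\delta,\delta)$. □

## 4 Main results

### 4.1 Error estimates

**Theorem 6 (Error estimates for the logarithmic penalty).** *Assume (A1)–(A3). There is $\beta_0>0$ such that, for small $\varepsilon>0$, the function $J_\varepsilon$ has a unique minimizer $u_\varepsilon$ in the ball $\|u-u_0\|_\infty\le\beta_0$. This control is continuous, and $y_\varepsilon:=y[u_\varepsilon]$ is positive on $[0,T]$.*

*Let $\lambda^i_\varepsilon:=\varepsilon/y^i_\varepsilon$ and $\eta_\varepsilon:=\eta[\lambda_\varepsilon dt]$, and let $x_\varepsilon,p_\varepsilon$ be the associated state and adjoint state. Set*
$$\mathcal E_s:=\|u_\varepsilon-u_0\|_s+\|\eta_\varepsilon-\eta_0\|_s+\|x_\varepsilon-x_0\|_{1,s}+\|p_\varepsilon-p_0\|_{1,s}.$$
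*Then:*

(i) $\mathcal E_\infty=O\big(\sqrt{\varepsilon|\log\varepsilon|}\big)$.

(ii) $\mathcal E_s=O(\sqrt\varepsilon)$ *for each* $s\in[1,\infty)$.

(iii) $0\le J_0(u_\varepsilon)-J_0(u_0)\le n_cT\varepsilon$.

*Proof.* (Uniform bound for the auxiliary problem). Let $\|\varphi\|_\infty,\|\psi\|_\infty\le\sqrt\varepsilon$, and use the notation of Lemma 2. By (6), $\|v\|_2+\|g\|_2=O(\sqrt\varepsilon)$. The integral terms in $\mathcal Q$ and $\mathcal D$ have bounded kernels, so (5) gives, in $L^\infty$,
$$Rv=\sum_id_ig^i+O(\sqrt\varepsilon),\qquad (e^i)^{(q_i)}=d_i\cdot v+O(\sqrt\varepsilon).\tag{11}$$

Fix $t_0\in[0,T]$, and let $U:=(t_0-\sigma,t_0+\sigma)$ and $I:=I(t_0)$. For $i\notin I$, the function $g^i$ is a polynomial of degree less than $q_i$ on $U\cap[0,\infty)$. Hence it is uniformly $O(\sqrt\varepsilon)$ there.

Suppose that $I\ne\emptyset$, so that $U\subset(0,\infty)$. Let $q$ be the common order of the constraints in $I$. Let $D$ be the matrix with rows $d_i^\top$, $i\in I$, and let $A:=(DR^{-1}D^\top)^{-1}$. Beyond $T$, extend $A$ by a constant and $e^{(q)}$ by zero. By (1), (6) and (11), the components in $I$ satisfy on $U$
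$$Ae_I^{(q)}=g_I+F,\qquad \|F\|_\infty=O(\sqrt\varepsilon),\qquad(-1)^qg_I^{(q)}=\mu_I,\qquad e^i\mu^i\le\varepsilon\,dt.\tag{12}$$
Apply Proposition 5, after translation and rescaling, with $\delta=\varepsilon/\sigma$. It gives
$$[g_I]_{(t_0-\varepsilon,t_0+\varepsilon)}\le C\Lambda .$$
Now $g^i+\eta_0^i=\eta[\lambda]^i$ is nonincreasing and $\eta_0^i$ is Lipschitz. Hence
$$\frac1\varepsilon\int_{t_0}^{t_0+\varepsilon}g^i-C\varepsilon\ \le\ g^i(t_0)\ \le\ \frac1\varepsilon\int_{t_0-\varepsilon}^{t_0}g^i+C\varepsilon .$$
All constants are uniform in $t_0,\varphi,\psi$. Together with (11), this yields
$$\|v\|_\infty+\|g\|_\infty\le C_2\Lambda.\tag{13}$$

(Existence). Let $\mathcal B$ be the set of pairs $(v,g)$ satisfying (13). It is complete for the $L^2$ distance. Let
$$\Psi(u):=-\sum_i\int_{[0,T]\setminus T_i}\log y^i[u]\,dt .$$
Near $u_0$, the gradient of $\Psi$ is bounded in $L^\infty$ and Lipschitz in $L^2$. To $(v,g)\in\mathcal B$, associate the pair given by Lemma 2 for the data
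$$\varphi:=\mathcal R_1(v,g)-\varepsilon\nabla\Psi(u_0+v),\qquad\psi:=\mathcal R_2(v).$$
By (4), these data are $O(\Lambda^2)$ in $L^\infty$, hence at most $\sqrt\varepsilon$ for small $\varepsilon$. By (13), the mapping sends $\mathcal B$ into itself. By (4) and Lemma 2, its Lipschitz constant in $L^2$ is $O(\Lambda)$. Let $(v,g)$ be its fixed point, and put $u_\varepsilon:=u_0+v$. Then (3) and (5) give
$$y_0+e=y_\varepsilon,\qquad\mathcal G(u_\varepsilon,\eta_0+g)+\varepsilon\nabla\Psi(u_\varepsilon)=0 .$$

By (5), $1/y^i_\varepsilon$ is integrable on $T_i$. Being Lipschitz, $y^i_\varepsilon$ has no zero there, and so $\lambda^i=\lambda^i_\varepsilon dt$ on $T_i$. Outside $T_i$, it is bounded away from zero. It follows that
$$\mathcal G(u_\varepsilon,\eta_\varepsilon)=0,\qquad \eta_\varepsilon-\eta_0=g+O(\varepsilon).$$
Since $R\succ0$, the implicit function theorem applied to $\nabla_uH=0$ shows that $u_\varepsilon$ is continuous. Assertion (i) follows from (13) and Gronwall's lemma.

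(Minimality). The form $D^2_{uu}L$ on $L^2$ depends continuously on $(u,\eta)\in L^\infty$. So there is a fixed ball about $u_0$ on which $L(\cdot,\lambda_0)$ and $L(\cdot,\lambda_\varepsilon)$ are strictly convex, with respective minimizers $u_0$ and $u_\varepsilon$. By concavity of the logarithm,
$$J_\varepsilon(u)-J_\varepsilon(u_\varepsilon)\ge L(u,\lambda_\varepsilon)-L(u_\varepsilon,\lambda_\varepsilon).$$
Hence $u_\varepsilon$ is the unique minimizer of $J_\varepsilon$ in this ball. Assertion (iii) follows from
$$J_0(u_\varepsilon)-n_cT\varepsilon=L(u_\varepsilon,\lambda_\varepsilon)\le L(u_0,\lambda_\varepsilon)\le J_0(u_0)=L(u_0,\lambda_0)\le L(u_\varepsilon,\lambda_0)\le J_0(u_\varepsilon).$$

(Estimates in $L^s$). Consider (12) at the fixed point, and drop the index $I$. Given an open interval $V\subset U$, let $\hat e$ minimize
$$\tfrac12\int_V\hat e^{(q)}\cdot A\hat e^{(q)}\,dt+\sum_i\int_V\hat e^i\,d\lambda_0^i$$
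over $e+H_0^q(V)$, subject to $\hat y^i:=y_0^i+\hat e^i\ge0$ on $T_i\cap\overline V$. The function $e$ is strictly feasible. Hence there are nonnegative multipliers $\hat\lambda^i$ with $\hat y^i\hat\lambda^i=0$ and
$$(-1)^q(A\hat e^{(q)})^{(q)}=\hat\lambda-\lambda_0\quad\text{in }V.$$
Testing this equation and (12) with $e-\hat e$, we obtain
$$\int_V(e-\hat e)^{(q)}\cdot\big(A(e-\hat e)^{(q)}-F\big)=\sum_i\int_V(y_\varepsilon^i-\hat y^i)\,d(\lambda^i-\hat\lambda^i)\le n_c\varepsilon|V| .$$
Thus $[(e-\hat e)^{(q)}]_V\le C\sqrt\varepsilon$.

Moreover, $\hat e^i(\hat\lambda^i-\lambda_0^i)\le0$. So Proposition 5 applies to $\hat e$ with $\varepsilon=0$ and $F=\tilde F=0$, and its bound is then independent of $\delta$. Letting $\delta\downarrow0$, we get almost everywhere in the middle half of $V$
$$|\hat e^{(q)}|\le C[\hat e^{(q)}]_V\le C\big([e^{(q)}]_V+\sqrt\varepsilon\big).$$
By Theorem 10, $e^{(q)}=O(\sqrt\varepsilon)$ in $L^s$ on the middle quarter of $U$. Finitely many such quarters cover $[0,T]$. Assertion (ii) now follows from (12), (11) and Gronwall's lemma. □

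### 4.2 Principal term near a junction point

From now on there is a single constraint, of order $q$. Set
$$a:=d\cdot R^{-1}d,\qquad h:=R^{-1}d/\sqrt a,\qquad |v|_t:=(v\cdot R(t)v)^{1/2}.$$
The function $a$ is Lipschitz and positive on the contact set, where $|h(t)|_t=1$. Put $e:=y_\varepsilon-y_0$ and $g:=\eta_\varepsilon-\eta_0$. By Theorem 6 and (11),
$$u_\varepsilon-u_0=gR^{-1}d+O(\sqrt\varepsilon),\qquad e^{(q)}=ag+O(\sqrt\varepsilon),\qquad(-1)^qg^{(q)}=\lambda_\varepsilon-\lambda_0,\tag{14}$$
$$\|g\|_\infty=O(\Lambda),\qquad\|g\|_2=O(\sqrt\varepsilon),\qquad\|e^{(j)}\|_\infty=O(\sqrt\varepsilon)\quad(j<q).\tag{15}$$

Let $y_0=0$ on an interval $[\tau,\tau']$, and suppose that $\lambda_0=\varrho\,dt$ on $(\tau,\tau')$. We consider two cases for the density.

- **(D0)** $\varrho=0$. We then set $\alpha_-:=0$.
- **(D+)** $\varrho$ lies between two positive constants. We then set $\alpha_-:=1/(2q)$.

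We also consider two kinds of junction at $\tau$.

- **(J1)** $q=2$ and $\nu:=\lambda_0(\{\tau\})>0$. We then set $\alpha_+:=1/2$.
- **(J2)** $\lambda_0\ge c(\tau-t)^k\,dt$ on a left neighborhood of $\tau$, for some $k\ge0$. We then set $\alpha_+:=1/(2q+2k)$.

**Theorem 7 (Asymptotic expansion in the layer).** *Assume (A1)–(A3) and $n_c=1$. Suppose that one of (D0), (D+) and one of (J1), (J2) hold. Then, for each $\alpha$ with $\alpha_-<\alpha<\alpha_+$,*
$$(u_\varepsilon-u_0)(\tau+\varepsilon^\alpha)=\sqrt{2q(\alpha-\alpha_-)\,\varepsilon|\log\varepsilon|}\;h(\tau)+o\big(\sqrt{\varepsilon|\log\varepsilon|}\big).$$

*Proof.* Shift time so that $\tau=0$. Let $r_1:=\Lambda^{2\alpha_+}$. Let $r_2:=\tau'/4$ in case (D0), and $r_2:=\Lambda^{1/q}$ in case (D+). Then $r_1/r_2\to0$ and $\varrho\le C\Lambda r_2^{-q}$.

If $\chi$ is a fixed bump function rescaled to width $r$, then (14) and (15) give
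$$\Big|\int\chi\,d(\lambda_\varepsilon-\lambda_0)\Big|\le C\Lambda r^{1-q}.\tag{16}$$
We deduce that, for a large constant $K$ and any interval $V$ of length $r$,
$$\lambda_0\ge K\Lambda r^{-q}dt\ \text{ on }V\quad\Longrightarrow\quad|e^{(j)}|\le C\Lambda r^{q-j}\ \text{ on }V\quad(j\le q).\tag{17}$$
Indeed, (16) then provides $q$ points of $V$, at mutual distances at least $cr$, where $\lambda_\varepsilon\ge\Lambda r^{-q}$. As $y_0=0$ on $V$, we have $0<e\le\varepsilon r^q/\Lambda\le\Lambda r^q$ at these points. Since $e^{(q)}=O(\Lambda)$, Lagrange interpolation gives (17).

*Step 1: the inner scale.* We claim that
$$|e^{(j)}(t)|\le C\Lambda(|t|+r_1)^{q-j},\qquad j\le q.\tag{18}$$
In case (J2), apply (17) on $[-2r,-r]$, where $r$ is a large multiple of $r_1$, and use Taylor's formula.

In case (J1), take $r=K\Lambda$ with $K$ large. By (16), $\int_{-r}^r\lambda_\varepsilon\ge\nu/2$. Hence $y_\varepsilon=O(\varepsilon r)=O(\Lambda^3)$ at some point of $[-r,r]$. The function $y_0''$ is Lipschitz and vanishes at $0$, so $y_\varepsilon''=O(\Lambda)$ on $[-2r,2r]$. Since $y_\varepsilon>0$, its derivative at that point is $O(\Lambda^2)$. Thus $e(0)=O(\Lambda^3)$ and $e'(0)=O(\Lambda^2)$, which gives (18).

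*Step 2: the outer scale.* We claim that
$$[g]_{(0,4r_2)}=o(\Lambda).\tag{19}$$
In case (D0), this follows from (15). In case (D+), we prove it for every window $(t_0,t_0+4r_2)$, uniformly in $t_0\in[0,\tau'/2]$.

By (17), $|e^{(j)}|\le C\Lambda r_2^{q-j}$ on $[0,\tau']$. Put $L:=|\log\varepsilon|^{1/2}$. Let $\chi$ be the product of a cutoff rising from $0$ to $1$ on $[0,r_1]$ and a bump of width $4Lr_2$ that equals $1$ for $|t-t_0|\le Lr_2$. The difference $(\chi^2e)^{(q)}-\chi^2e^{(q)}$ is $O(\Lambda)$ on $[0,r_1]$, by (18). On the rest of the support it is $O(\chi\Lambda/L+\Lambda/L^2)$. Also
$$\int g\,(\chi^2e)^{(q)}=\int\chi^2e\,d(\lambda_\varepsilon-\lambda_0)\le4\varepsilon Lr_2 .$$
Using (14) and Young's inequality, we get
$$\int\chi^2g^2\le C\big(\varepsilon Lr_2+\Lambda^2r_1+\Lambda^2r_2/L\big)=o(\Lambda^2r_2),$$
which proves the claim.

*Step 3: almost monotonicity.* By (16), $\int_{r_2}^{3r_2}\lambda_\varepsilon\le C\Lambda r_2^{1-q}$. Interpolation then gives $|g^{(l)}|\le C\Lambda r_2^{-l}$ on $[r_2,3r_2]$ for $l<q$. Hence, on $(0,3r_2]$,
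$$g=G+\tilde G,\qquad G(t):=\int_t^{3r_2}\frac{(s-t)^{q-1}}{(q-1)!}\lambda_\varepsilon(s)\,ds,\qquad|\tilde G^{(l)}|\le C\Lambda r_2^{-l}\quad(l\le q).\tag{20}$$
The function $G$ is nonincreasing, with $0\le G\le C\Lambda$. So $g$ has total variation $O(\Lambda)$ on this interval. Comparing $g(t)$ with its means on short intervals on either side of $t$, we deduce from (19) that
$$g=o(\Lambda)\quad\text{uniformly on }[\theta r_2,2r_2],\quad\text{for each fixed }\theta>0.\tag{21}$$
In particular, $e^{(q)}=a(0)g+o(\Lambda)$ uniformly on $(0,2r_2]$.

*Step 4: an approximate first integral.* Let
$$X:=\sum_{l=1}^{q-1}(-1)^le^{(q-l)}g^{(l)}.$$
On $(0,\tau')$ we have $\lambda_\varepsilon=\varepsilon/e$, and the derivative of $X$ telescopes:
$$X'=-e^{(q)}g'-\varepsilon\,e'/e+\varrho\,e' .\tag{22}$$
By (18) and (19), $e^{(j)}=o(\Lambda r_2^{q-j})$ on $[0,4r_2]$ for $j<q$, and $\int_0^{2r_2}\varrho|e'|=o(\Lambda^2)$.

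By the bound on $\int\lambda_\varepsilon$ in Step 3, there is $t_2\in[r_2,2r_2]$ with $c\,\varepsilon r_2^q/\Lambda\le e(t_2)\le C\Lambda r_2^q$. At this point
$$g=o(\Lambda),\qquad X=o(\Lambda^2),\qquad\log e=\log(\Lambda r_2^q)+O(\log|\log\varepsilon|).$$
Integrate (22) from $t$ to $t_2$, using the bound on the total variation of $g$. Uniformly in $t\in(0,t_2]$, we obtain
$$\tfrac12a(0)g(t)^2+X(t)=\varepsilon\log\frac{\Lambda r_2^q}{e(t)}+o(\Lambda^2).\tag{23}$$

*Step 5: evaluation.* Fix $\alpha_-<\alpha'<\alpha''<\alpha_+$. The range $[\varepsilon^{\alpha''},\varepsilon^{\alpha'}]$ contains at least $c|\log\varepsilon|$ disjoint intervals $[s,4s]$. On one of them, $G(s)-G(4s)=o(\Lambda)$. For $t\in[2s,4s]$, Taylor's formula reads
$$G(s)-G(t)=\sum_{l=1}^{q-1}|G^{(l)}(t)|\frac{(t-s)^l}{l!}+\int_s^t\frac{(\xi-s)^{q-1}}{(q-1)!}\lambda_\varepsilon(\xi)\,d\xi ,$$
and all its terms are nonnegative. Hence $t^lg^{(l)}(t)=o(\Lambda)$ on $[2s,4s]$ for $1\le l<q$. By (18), $X=o(\Lambda^2)$ there.

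The same formula with $t=4s$ shows that $\lambda_\varepsilon(t)\le C\Lambda t^{-q}$ at some $t\in[2s,4s]$. At that point $c\,\varepsilon t^q/\Lambda\le e(t)\le C\Lambda t^q$. Write $t=\varepsilon^{\alpha_\varepsilon}$, where $\alpha_\varepsilon\in[\alpha',\alpha'']$. Then (23) gives
$$a(0)g(t)^2=2q\,\varepsilon\log(r_2/t)+o(\Lambda^2)=2q(\alpha_\varepsilon-\alpha_-)\Lambda^2+o(\Lambda^2).\tag{24}$$

To determine the sign, note that (20) implies
$$g(t)\ge g(t')-o(\Lambda)\qquad\text{whenever }0<t\le t'=o(r_2).\tag{25}$$
Choose $t'$ satisfying (24) with its exponent in a compact subinterval of $(\alpha_-,\alpha')$. Then $|g(t)|\ge|g(t')|+c\Lambda$, and (25) forces $g(t)>0$.

Finally, take such points with exponents slightly above and slightly below $\alpha$. By (24) and (25),
$$\sqrt{a(0)}\,g(\varepsilon^\alpha)/\Lambda\to\sqrt{2q(\alpha-\alpha_-)}.$$
The first relation in (14) concludes the proof. □

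**Remark.** The relations between $e$ and $g$ in (14) and (15) are preserved under time reversal, with $g$ replaced by $(-1)^qg$. The theorem therefore has a mirror version at the end of an arc.

### 4.3 The exact constant for second order constraints

**Regular junction assumption:** *There is one constraint, of order two. Its contact set is a finite union of disjoint closed intervals and points of $(0,T)$, and contains at least one interval of positive length (a boundary arc). In addition:*

- *at isolated contact points, $y_0''>0$;*
- *each boundary arc satisfies (D0) or (D+);*
- *at each endpoint $\tau$ of a boundary arc, $\lambda_0(\{\tau\})>0$, and $y_0''(t)\ge c|t-\tau|$ for $t$ near $\tau$ outside the arc.*

The last condition describes the usual nontangential junction; see [4] for junction conditions.

**Theorem 8 (Exact uniform error).** *Assume (A1)–(A3) and the regular junction assumption. Then*
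$$\lim_{\varepsilon\downarrow0}\ \frac{\max_t|u_\varepsilon(t)-u_0(t)|_t}{\sqrt{\varepsilon|\log\varepsilon|}}=\begin{cases}1&\text{if every boundary arc satisfies (D+)},\\ \sqrt2&\text{otherwise.}\end{cases}$$
*At an endpoint $\tau$ of a boundary arc, $(u_\varepsilon-u_0)(\tau)/\Lambda$ tends to $h(\tau)$ in case (D+), and to $\sqrt2\,h(\tau)$ in case (D0).*

*Proof.* By (14), it suffices to study $\sqrt a\,g$. The mass of $\lambda_\varepsilon$ is bounded: use (16) near the contact set, and $\lambda_\varepsilon=O(\varepsilon)$ elsewhere. Hence $g$ is Lipschitz, uniformly in $\varepsilon$. On a fixed compact interval without contact points, $g''=O(\varepsilon)$, so (15) gives $g,g'=O(\sqrt\varepsilon)$. Below, $K$ is a large constant and $\sigma_1$ a small one.

(Isolated contact points). Place the point at $0$. We have $y_\varepsilon(0)>0$, $y_\varepsilon'(0)=O(\sqrt\varepsilon)$, and $y_\varepsilon''\ge c$ nearby. For $K\sqrt\varepsilon\le|t|\le\sigma_1$, it follows that $y_\varepsilon\ge ct^2$ and $0\le g''\le C\varepsilon/t^2$. Two integrations from $\pm\sigma_1$ give $g=O(\sqrt\varepsilon)$ there. The Lipschitz bound extends this to $|t|\le K\sqrt\varepsilon$.

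By time reversal, it remains to consider an entry point, placed at $0$, and the first half of its arc $[0,\tau']$. We use the notation of the previous proof.

(Before the entry point). By (18), $y_\varepsilon\ge c|t|^3$ on $[-\sigma_1,-K\Lambda]$. Integrating $0\le g''\le C\varepsilon|t|^{-3}$, we obtain
$$g=O(\sqrt\varepsilon)\ \text{ on }[-\sigma_1,-K\Lambda],\qquad g'(-K\Lambda)=o(1).\tag{26}$$
On $[-K\Lambda,0]$ the function $g$ is convex. Hence, on that interval,
$$-o(\Lambda)\le g\le\max\{g(0),C\sqrt\varepsilon\},\qquad y_\varepsilon''\ge c|t|-o(\Lambda).\tag{27}$$

(After the entry point). Put $t_*:=\varepsilon^{3/8}$. By Theorem 7 and (25), $g\ge c\Lambda$ and $y_\varepsilon''\ge c\Lambda$ on $[0,t_*]$. Since $y_\varepsilon'(0)=O(\Lambda^2)$, we get $y_\varepsilon\ge c\Lambda t^2$ on $[K\Lambda,t_*]$. By convexity of $G$, $|G'(t_*)|\le C\Lambda/t_*$. Integrating $G''=\varepsilon/y_\varepsilon$ gives
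$$0\le-G'(t)\le\frac{C\varepsilon}{\Lambda t}+\frac{C\Lambda}{t_*}\qquad\text{on }[K\Lambda,t_*].$$
Consequently, for $3/8<\alpha<1/2$,
$$g'(K\Lambda)=o(1),\qquad|g(K\Lambda)-g(\varepsilon^\alpha)|\le C(\tfrac12-\alpha)\Lambda+o(\Lambda).\tag{28}$$

(The value at the entry point). For $s\in[-K,K]$, let $Y_\varepsilon(s):=\Lambda^{-3}y_\varepsilon(\Lambda s)$ and $\hat g_\varepsilon(s):=\Lambda^{-1}g(\Lambda s)$. These functions are bounded and equi-Lipschitz, and
$$\hat g_\varepsilon''=\frac1{|\log\varepsilon|\,Y_\varepsilon}-\nu\delta_0+O(\Lambda).$$
Let $(Y,\hat g)$ be a uniform limit along a subsequence. The lower bounds on $y_\varepsilon''$ show that $Y\ge0$ is strictly convex, so it has at most one zero.

By (26) and (28), the first term on the right has total mass $\nu+o(1)$. It tends to zero uniformly away from the zeros of $Y$. Thus $Y$ has exactly one zero $s_1$, and by (26)
$$\hat g(s)=\nu(s-s_1)_+-\nu s_+ .$$
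As $\hat g(K)=-\nu s_1$ is positive, we have $s_1<0$, and so $\hat g(0)=\hat g(K)$. This holds for every limit, hence $g(0)=g(K\Lambda)+o(\Lambda)$. Combining this with (28) and Theorem 7, and letting $\alpha\uparrow1/2$, we find
$$\sqrt{a(0)}\,g(0)/\Lambda\longrightarrow\sqrt{2-4\alpha_-}.$$
This limit equals $1$ in case (D+) and $\sqrt2$ in case (D0).

(The rest of the arc). For fixed $\theta>0$, relations (20) and (21) give
$$-C\theta\Lambda-o(\Lambda)\le g\le g(0)+C\theta\Lambda\quad\text{on }[0,\theta r_2].$$
On $[\theta r_2,\tau'/2]$ we have $g=o(\Lambda)$. In case (D0), this is (21). In case (D+), it follows by applying the argument of Step 3 to each window of Step 2. Let $\theta\downarrow0$ and use (26) and (27). We conclude that the maximum of $\sqrt a\,|g|$ over $[-\sigma_1,\tau'/2]$ is $\sqrt{a(0)}\,g(0)+o(\Lambda)$. □

## 5 Examples

### 5.1 The double integrator

The following is a variant, with a terminal cost, of the classical example of [5]. For $b\in[0,12]$, minimize
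$$\int_0^3\big(\tfrac12u^2+bx\big)\,dt+(6-b)\,x(3)-\big(6-\tfrac b2\big)\dot x(3)$$
subject to
$$\ddot x=u,\qquad x\ge0,\qquad x(0)=1-\tfrac b{24},\qquad\dot x(0)=-3+\tfrac b6 .$$
Let $w(t):=\operatorname{dist}(t,[1,2])$. Substitution in the optimality system shows that the solution is
$$x_0=w^3-\tfrac b{24}w^4,\qquad u_0=6w-\tfrac b2w^2,\qquad\lambda_0=6\delta_1+6\delta_2+b\,\mathbf 1_{[1,2]}\,dt .$$
The hypotheses of Theorem 8 hold, with $R=1$. Therefore
$$\|u_\varepsilon-u_0\|_\infty\sim\sqrt{\varepsilon|\log\varepsilon|}\quad(b>0),\qquad\|u_\varepsilon-u_0\|_\infty\sim\sqrt{2\varepsilon|\log\varepsilon|}\quad(b=0).$$
So the uniform rate $O(\sqrt\varepsilon)$ of [1] does not extend to state constraints, even for autonomous linear-quadratic problems with strict complementarity.

### 5.2 Constraints of arbitrary order

Fix $q\ge1$ and an integer $k\ge q+4$. Let $w\ge0$ be a smooth function on $[0,3]$ whose zero set is $[1,3]$, and let $b(t):=(t-1)_+^k(2-t)_+^k$. Minimize
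$$\int_0^3\big(\tfrac12u^2+b(t)x\big)\,dt\quad\text{s.t.}\quad x^{(q)}=u,\quad x+w\ge0,$$
with zero initial data. The solution is $u_0=0$, with $\lambda_0=b\,dt$, and (A1)–(A3) hold. On $[\tau,\tau']=[2,3]$ we are in cases (D0) and (J2). By Theorem 7,
$$\liminf_{\varepsilon\downarrow0}\frac{\|u_\varepsilon-u_0\|_\infty}{\sqrt{\varepsilon|\log\varepsilon|}}\ge\sqrt{\frac q{q+k}} .$$

In this problem $u_\varepsilon=\eta_\varepsilon-\eta_0$. For a fixed nonzero bump $\chi\ge0$ supported in $(2,3)$,
$$\varepsilon\int\chi=\int\chi\,y_\varepsilon\lambda_\varepsilon\le\Big(\max_{[2,3]}y_\varepsilon\Big)\int\chi^{(q)}u_\varepsilon\le C\|u_\varepsilon\|_1^2 .$$
Hence $\|u_\varepsilon-u_0\|_1\ge c\sqrt\varepsilon$. The rates in Theorem 6 (i) and (ii) are therefore optimal for every order $q$ and every $s$, with data of any prescribed finite smoothness.

## 6 Appendix: two auxiliary results

**Lemma 9 (Domination up to a polynomial).** *Let $V$ be a compact interval, and let $W,z\in C^j(V)$ satisfy $|W^{(j)}|\le1\le|z^{(j)}|$ on $V$. Then $|W-P|\le|z|$ on $V$ for some polynomial $P$ of degree less than $j$, with $P=0$ if $j=0$.*

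*Proof.* The case $j=0$ is trivial. For $j\ge1$, consider the closed convex sets
$$K_t:=\{P:\ \deg P<j,\ |W(t)-P(t)|\le|z(t)|\},\qquad t\in V,$$
in a space of dimension $j$. Any $j$ of them, taken at distinct points, have a compact intersection. By Helly's theorem, it suffices to show that any $j+1$ of them meet.

Let $\sum_lc_lw(t_l)$ be the divided difference of a function $w$ at distinct points $t_0,\dots,t_j$. By the mean value theorem for divided differences,
$$\Big|\sum_lc_lW(t_l)\Big|\le\frac1{j!}\le\Big|\sum_lc_lz(t_l)\Big|\le\sum_l|c_l|\,|z(t_l)| .$$
So there are numbers $\xi_l$ with $|\xi_l|\le|z(t_l)|$ and $\sum_lc_l(W(t_l)-\xi_l)=0$. The last equality says that the $W(t_l)-\xi_l$ are the values of a polynomial of degree less than $j$. This polynomial belongs to every $K_{t_l}$. □

The next statement is a special case of [18, Theorem 4.2.3], which develops the method of [6]. For an interval $B$, we write $\theta B$ for the interval with the same center and length $\theta|B|$.

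**Theorem 10 (Caffarelli–Peral, Shen).** *Let $B_0$ be a bounded interval, $w\in L^2(4B_0)$, and $b,C_0>0$. Suppose that for every interval $B\subset2B_0$ with $|B|\le|B_0|/2$, one can write $w=w_1+w_2$ on $2B$, where*
$$[w_1]_{2B}\le b,\qquad\|w_2\|_{L^\infty(2B)}\le C_0\big([w]_{4B}+b\big).$$
*Then, for every $s\in(2,\infty)$,*
$$\Big(\frac1{|B_0|}\int_{B_0}|w|^s\Big)^{1/s}\le C(s,C_0)\big([w]_{4B_0}+b\big).$$
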